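# Online Monitoring of Large-Scale Data Streams under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much independence is needed to detect a change in $m$ out of $K$ data streams. The pre-change and post-change densities are known, and their likelihood ratio has all moments. We assume only that, given the past, any $d$ streams are independent, where $d\ge2$ is fixed. For unbounded likelihood ratios, we show that the factor $\log K$ in Cao and Zhang's in-control bound for the adaptive top-r method is necessary exactly when $d\le3$. We then find the best possible delay when the average run length must be at least $\gamma$ under every such dependence. For fixed $K$ and $\gamma\to\infty$, the affected streams carry only $\lfloor d/2\rfloor\log m+o(\log m)$ units of information per observation, and for even $d$ we identify the constant term. For $K\to\infty$, with $m$ and $\gamma$ at least a fixed positive power of $K$, we give an explicit first-order formula for the optimal delay, up to rounding. It is attained, without knowledge of $m$, by a new top-r method that selects streams with past data and tests them with the current data only.

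**Keywords:** CUSUM, pairwise independence, quickest change detection, top-r scheme

## 1 Introduction

High-dimensional monitoring usually has two stages. The raw data are first decorrelated, and the residuals or features are then treated as independent streams. Many schemes for the second stage combine local CUSUM statistics, through their maximum (Tartakovsky et al., 2006), their sum (Mei, 2010), the sum of the $r$ largest (Mei, 2011), or a sum after shrinkage (Liu et al., 2019). For independent streams, optimal delays were obtained by Fellouris and Sokolov (2016) for a fixed number of streams, and by Chan (2017) for a growing number of normal streams.

Cao and Zhang (2024) choose $r$ adaptively by a step-down Benjamini–Hochberg rule. They justify independence by decorrelation, and they prove that the mean number of selected streams before the change is $O(\log K)$. Under full independence the logarithm is unnecessary (see Finner and Roters, 2002). Their proof, however, uses only Chebyshev's inequality, so it also covers pairwise independent streams, which is closer to what decorrelation provides. This suggests our question. *If the streams are only pairwise or $d$-wise independent, is the logarithm real, and how quickly can a change be detected?*

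We make three contributions, all for known densities whose likelihood ratio has all moments. Let $j=\lfloor d/2\rfloor$.

First, for unbounded likelihood ratios, the logarithm is real for $d=2,3$ and absent for $d\ge4$. For thresholds between $\log K$ and $\sqrt K$, the worst-case run length of the adaptive top-r method grows only like the $j$th power of the threshold, up to logarithms.

Second, for fixed $K$, large $m$ and $\gamma\to\infty$, the optimal delay is about $\log\gamma/(j\log m)$. For unbounded likelihood ratios, every scheme that thresholds a fixed increasing function of the local CUSUMs misses this value by a factor that diverges with $m$.

Third, we determine the optimal delay, to first order and up to rounding, when $K\to\infty$ and $m,\gamma\ge K^\delta$. For sparse normal mean shifts, pairwise independence costs nothing to first order while $\log\gamma=o(\log^2K)$, and it starts to cost when $\log\gamma$ is of order $\log^2K$.

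The closest earlier result concerns $d$-wise independent bits. Benjamini et al. (2012) and Peled et al. (2011) used linear programming duality to show that $m$ such bits can all equal one with probability of order $m^{-j}$, and no more. Our Lemma 1 uses the same duality, with a general product alternative in place of the all-ones vector. Our false alarm guarantees use the e-detector construction of Shin et al. (2024), which Dandapanthula and Ramdas (2025) applied to multiple testing in dependent streams. We know of no earlier optimal-delay result for $d$-wise independent streams.

Section 2 gives preliminaries, and Section 3 studies the adaptive top-r method. Sections 4 and 5 present optimal procedures for fixed and growing $K$. Section 6 treats the normal mean shift, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The adaptive top-r method

We observe vectors $X_n=(X_{1,n},\dots,X_{K,n})$, $n\ge1$, which generate a filtration $\mathcal F_n$. At an unknown time $\nu$, the streams in an unknown set $\mathcal S$ switch from the density $f_0$ to a different density $f_1$ with the same support. The symbols $\mathbf P_i,\mathbf E_i$ refer to i.i.d. data from $f_i$.

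Put $L=f_1/f_0$, $Z=\log L$ and $Z_{k,n}=Z(X_{k,n})$. We assume throughout that
$$\Lambda(\theta)=\log\mathbf E_1L^\theta<\infty\qquad\text{for all }\theta\ge0 .$$
This holds for normal mean shifts and Poisson rate changes, but not for an increase in a normal variance. Write $I=\Lambda'(0)$ and $\chi^2=\mathbf E_0(L-1)^2$.

The local CUSUM statistics are $W_{k,0}=0$ and $W_{k,n}=\max(W_{k,n-1}+Z_{k,n},0)$. They satisfy $\mathbf P_0(W_{k,n}\ge x)\le e^{-x}$. Let $p_{(1),n}\le\dots\le p_{(K),n}$ be the ordered values of $e^{-W_{k,n}}$. Cao and Zhang define
$$R_n=\min\{r:\ p_{(r),n}\ge\alpha r/K\},$$
with $R_n=K$ if there is no such $r$. Their procedure $T_\alpha(b)$ stops when the $R_n$ largest CUSUMs sum to at least $b$.

### 2.2 Limited independence

Fix $d\ge2$ and $j=\lfloor d/2\rfloor$. Let $\mathcal P_d$ consist of the laws under which, given $\mathcal F_{n-1}$, any set of at most $d$ coordinates of $X_n$ is independent with marginals $f_0$. Define $\mathcal P_d(\mathcal S,\nu)$ in the same way, with marginal $f_1$ when $k\in\mathcal S$ and $n\ge\nu$. By iterated conditioning, the futures of any $d$ streams are then independent given the past.

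For a stopping time $T\ge1$, define
$$\mathrm{ARL}_d(T)=\inf_{P\in\mathcal P_d}\mathbf E_PT,\qquad 
D_m(T)=\sup_{|\mathcal S|\ge m}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbf E_{\mathcal S,\nu}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
Here $D_m$ is the delay of Lorden (1971), computed for fully independent streams. Let $\bar D_m(T)\ge D_m(T)$ be the same quantity with a further supremum over $\mathcal P_d(\mathcal S,\nu)$. We prove lower bounds for $D_m$ and upper bounds for $\bar D_m$, so the results hold under either criterion.

The letters $c,C$ denote positive constants. They depend only on $f_0,f_1,d$ and, where these occur, on $\alpha,g,\delta$.

## 3 The adaptive top-r method under limited independence

**Theorem 1.** *Fix $\alpha\in(0,1)$. Let $K$ be sufficiently large and $\log K\le b\le\sqrt K$.*

*(a) For all $P\in\mathcal P_d$ and all $n$, we have $\mathbf E_PR_n\le C\log K$ if $d\le3$, and $\mathbf E_PR_n\le C$ if $d\ge4$. Moreover,*
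$$\mathrm{ARL}_d(T_\alpha(b))\ge c\,(b/\log K)^j .$$

*(b) Suppose $L$ is essentially unbounded. If $d\le3$ and $n\ge C\log K$, then $\sup_{P\in\mathcal P_d}\mathbf E_PR_n\ge c\log K$. For every $d$,*
$$\mathrm{ARL}_d(T_\alpha(b))\le C\,(b/\log K)^j\log K .$$

Thus the bound of Cao and Zhang has the right order in $K$ for the assumption that its proof uses. The effect on false alarms is much larger. For independent streams, $P(R_n>r)\le e^{-cr}$, and the $r$ largest CUSUMs sum to $b$ or more with probability at most $(2K)^re^{-b/2}$. The average run length is then at least $ce^{cb/\log K}$. Under pairwise independence it can be as small as $Cb$.

## 4 Our proposed monitoring procedure for a fixed number of streams

In this section $m$ is given. Put
$$I_d(m)=\log\Big\{\binom mj\chi^{2j}\Big\}=j\log(m\chi^2)-\log j!+o(1).$$
For a set $A$ of $m$ streams, let $U_{A,n}$ be the average of $\prod_{k\in J}(L(X_{k,n})-1)$ over all $J\subset A$ with $|J|=j$. Define
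$$\mathcal E_{A,n}=\frac1m+\Big(1-\frac1m\Big)\binom mj\frac{U_{A,n}^2}{\chi^{2j}},\qquad
N(\gamma)=\inf\Big\{n:\ \max_A\max_{i\le n}\prod_{l=i}^n\mathcal E_{A,l}\ge\binom Km\gamma\Big\}.$$

**Theorem 2.** *We have $\mathrm{ARL}_d(N(\gamma))\ge\gamma$. There is a sequence $\varepsilon_m$, not depending on $K$, with $\varepsilon_m\to0$ for even $d$ and $\varepsilon_m=o(\log m)$ for odd $d$, such that the following holds. For all large $m$, all $K\ge m$ and all $\gamma\ge\gamma_0(K,m)$,*
$$\frac{\log\gamma}{I_d(m)+\varepsilon_m}\ \le\inf_{\mathrm{ARL}_d(T)\ge\gamma}D_m(T)\ \le\ \bar D_m(N(\gamma))\ \le\ \frac{\log\gamma}{I_d(m)-\varepsilon_m}.$$
*The lower bound holds even if the run length is constrained only under those laws in $\mathcal P_d$ for which $X_1,X_2,\dots$ are i.i.d.*

The classical information number $mI$ is therefore replaced by $I_d(m)$. For pairwise independent streams this is $\log(m\chi^2)$.

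The next result shows that recalibrating the existing schemes cannot reach this delay. It covers the MAX, SUM, top-r and adaptive top-r schemes, and SUM-shrinkage with hard or soft thresholding.

**Theorem 3.** *Suppose $L$ is essentially unbounded. Fix $K\ge m$ and $z>0$, and put $p_z=\mathbf P_0(Z\ge z)$. Let $T=\inf\{n\ge1:\Psi(W_{1,n},\dots,W_{K,n})\ge b\}$, where $\Psi$ is nondecreasing in each argument. If $\mathrm{ARL}_d(T)\ge\gamma\ge\gamma_0(K,m,z)$, then*
$$D_m(T)\ge\frac{c\,z\log\gamma}{\log(2m/p_z)}.$$

Since $c$ does not depend on $z$, the ratio of this delay to the optimal one diverges with $m$. For a normal mean shift, the choice $z=\sqrt{\log m}$ shows that the ratio is at least $c\sqrt{\log m}$.

## 5 Our proposed monitoring procedure for a growing number of streams

When $K$ is large and $m$ is unknown, we must also learn which streams to examine. We keep the top-r idea, but use past data only for selection, in the spirit of the non-anticipating estimates of Lorden and Pollak (2008).

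Fix a score $g$ that has all moments under $f_0$ and $f_1$ and satisfies $\mathbf E_0g=0<\mathbf E_1g$. One choice is $g=L-1$. Put $\kappa_r=\mathbf E_0\{g(X_1)+\dots+g(X_r)\}^{2j}$ and $\bar s=\lceil(\log K)/I\rceil$.

At time $n$, let $s$ range over $0,\dots,\min(\bar s,n-1)$, and let $r$ range over $K$ and the numbers $1,2,4,\dots$ below $K$. Let $A_{n,s,r}$ be the $r$ streams with the largest values of $\sum_{i=n-s}^{n-1}Z_{k,i}$, with ties broken by index. Define
$$\mathcal E_n=\frac12+\frac12\operatorname*{average}_{s,r}\ \frac1{\kappa_r}\Big(\sum_{k\in A_{n,s,r}}g(X_{k,n})\Big)^{2j}.$$
With $G_0=0$ and $G_n=\max(G_{n-1}+\log\mathcal E_n,0)$, we raise an alarm at
$$\widehat T(\gamma)=\inf\{n\ge1:\ G_n\ge\log\gamma\}.$$
Each step takes $O(K\log^2K)$ operations, and the procedure does not use $m$.

To describe its delay, put $v=\log(K/m)$ and
$$\Phi(s)=\log m+\min_{0\le\theta\le1}\{s\Lambda(\theta)-\theta v\},\qquad F(t)=j\int_0^t\Phi(s)^+\,ds .$$
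Let $t^*=t^*(K,m,\gamma)$ be the solution of $F(t^*)=\log\gamma$.

**Theorem 4.** *For all $K$ and $\gamma>1$, we have $\mathrm{ARL}_d(\widehat T(\gamma))\ge\gamma$. Fix $\delta,\eta\in(0,1)$. If $K$ is sufficiently large, then for all $K^\delta\le m\le K$ and all $\gamma\ge K^\delta$,*
$$(1-\eta)\big\lceil(1-\eta)t^*\big\rceil\ \le\inf_{\mathrm{ARL}_d(T)\ge\gamma}D_m(T)\ \le\ \bar D_m(\widehat T(\gamma))\ \le\ (1+\eta)\big\lceil(1+\eta)t^*\big\rceil .$$

Up to logarithmic factors, $e^{\Phi(s)}$ is the squared signal-to-noise ratio that a good selection offers $s$ steps after the change. Under limited independence, one observation vector yields only $j$ times the logarithm of this ratio. Three special cases follow from the definition of $t^*$.

| Regime | First-order value of $t^*$ |
|---|---|
| $\log\gamma/\log^2K\to\infty$ | $\log\gamma/(j\log m)$ |
| $\log\gamma=o(\log^2K)$ and $m\ge K^{1/2+\delta}$ | $\log\gamma/\{j\log(m^2/K)\}$ |
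| $\log\gamma=o(\log^2K)$ and $m=\lceil\sqrt K\rceil$ | $\sqrt{2\log\gamma/\{j\log(1+\chi^2)\}}$ |

## 6 Example: mean shift of a normal distribution

Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$ with $\mu>0$. Then $\Lambda(\theta)=\mu^2\theta(1+\theta)/2$. With $u=\mu^2s$,
$$\Phi(s)=\begin{cases}\log(m^2/K)+u,&u\le2v/3,\\ \log m-(v-u/2)^2/(2u),&2v/3<u<2v,\\ \log m,&u\ge2v.\end{cases}$$

Take $m\sim K^{1-\beta}$ with $1/2<\beta<1$, and $\gamma\ge K^\delta$. The zero of $\Phi$ is $t_0\sim2\mu^{-2}\rho(\beta)\log K$, where $\rho(\beta)=\beta-1/2$ for $\beta\le3/4$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. This is the optimal delay that Chan (2017) found for independent streams when $\log\gamma=K^{o(1)}$, under Pollak's criterion with a random affected set.

If $\log\gamma=o(\log^2K)$, then $t^*\sim t_0$, so pairwise independence is enough to attain Chan's delay. On the other hand, the slope of $\Phi$ is at most $\mu^2$, so
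$$t^*\ge t_0+\sqrt{2\log\gamma/(j\mu^2)}.$$
A first-order loss is therefore unavoidable once $\log\gamma$ is of order $\log^2K$.

Finally, take $d=2$ and $g(x)=x$. The proof of the false alarm bound then uses only that $X_n$ has conditional mean zero and identity conditional covariance. These laws include $\mathcal P_2$. Hence Theorem 4 remains true if the run length must be at least $\gamma$ for all such whitened residuals.

## 7 Conclusion

We have determined how quickly a change can be detected when the streams are only $d$-wise independent. The loss relative to full independence ranges from nothing to the replacement of $mI$ by $\lfloor d/2\rfloor\log m$. The delay results are asymptotic, and we have not studied finite-sample performance. The unfavorable laws in Theorems 1 and 4 let the dependence vary with the past. We leave open whether the formula of Theorem 4 changes when the vectors $X_n$ are required to be i.i.d.

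## Appendix

### A.1 Hiding a product law inside a d-wise independent law

**Lemma 1.** *Let $P_*$ be a fully supported product law on a finite product of sets with at most two points each. Let $a_k$ be a function of coordinate $k$ with $\mathbf E_*a_k=0$, $a_k\ge-1$ and $|a_k|\le\bar a_k$. Put*
$$dQ=\prod_k(1+a_k)\,dP_*,\quad V=\sum_k\bar a_k^2,\quad M=\max(1,\max_k\bar a_k),\quad\sigma^2=\sum_k\mathbf E_*a_k^2 .$$
*There are $H\ge1$ and a law $P\ge Q/H$, whose marginals of dimension at most $d$ are those of $P_*$, such that:*

*(i) $H\le(1+C\sqrt V)^d$.*

*(ii) If $d$ is odd, then $H\le2M^d(1+C\sqrt V)^{d-1}$.*

*(iii) If $d=2j$, then $H\le(1+o(1))\sigma^{2j}/j!$ along any sequence with $\sigma\to\infty$, $V=O(\sigma^2)$ and $M=o(\sigma)$.*

*Proof.* Let $\mathcal L$ be the linear span of the functions of at most $d$ coordinates. Define
$$H=\max\{\mathbf E_Q\phi:\ \phi\in\mathcal L,\ \phi\ge0,\ \mathbf E_*\phi=1\}.$$
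The functional $\mathbf E_*\phi-\mathbf E_Q\phi/H$ is nonnegative on the nonnegative elements of $\mathcal L$. By Farkas' lemma, it is represented on $\mathcal L$ by a nonnegative measure. Adding $Q/H$ to that measure gives $P$.

Let $\phi$ be a maximizer. A product of more than $d$ distinct $a_k$ is orthogonal to $\mathcal L$. Therefore
$$q(z)=\mathbf E_*\Big[\phi\prod_k(1+za_k)\Big]=\sum_{l=0}^dq_lz^l,\qquad q_0=1,\quad q(1)=H.$$
We use the classical device of Riesz products with an imaginary parameter. For real $y$, we have $|1+\mathrm iya_k|\le e^{y^2\bar a_k^2/2}$, so $|q(\mathrm iy)|\le e^{y^2V/2}$. All norms on polynomials of degree at most $d$ are equivalent. Applying this on the segment $|y|\le V^{-1/2}$ gives $|q_l|\le CV^{l/2}$, which proves (i).

For odd $d$, note that $q(-1/M)\ge0$, so $H\le q(1)+M^dq(-1/M)$. The terms of degree $d$ cancel in this sum, which proves (ii).

For (iii), it suffices to treat a subsequence along which $q_l/\sigma^l\to c_l$ for every $l$. Then $H/\sigma^{2j}\to c_{2j}$. Fix a real $\lambda$. Since $a_k$ takes at most two values, we can write
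$$\frac{e^{\lambda a_k/\sigma}}{\mathbf E_*e^{\lambda a_k/\sigma}}=1+\frac{(\lambda+\epsilon u_k)a_k}{\sigma},$$
where $u_k\in[-1,1]$, and $\epsilon\to0$ by the mean value theorem. Consider
$$\Gamma(z,z')=\mathbf E_*\Big[\phi\prod_k\{1+(z+z'u_k)a_k/\sigma\}\Big].$$
This polynomial has degree at most $d$. It is bounded by $e^{2V/\sigma^2}$ for $z,z'\in[-\mathrm i,\mathrm i]$, so its coefficients are bounded. Hence $\Gamma(\lambda,\epsilon)-\Gamma(\lambda,0)\to0$. Also $\prod_k\mathbf E_*e^{\lambda a_k/\sigma}\to e^{\lambda^2/2}$. Thus
$$\mathbf E_*\big[\phi\,e^{\lambda\sum_ka_k/\sigma}\big]\to e^{\lambda^2/2}\sum_lc_l\lambda^l=\int e^{\lambda y}h(y)\varphi(y)\,dy .$$
Here $\varphi$ is the standard normal density and $h=\sum_lc_l\mathrm{He}_l$, where $\mathrm{He}_l$ is the monic Hermite polynomial.

The left side is the moment generating function of a probability law. So is its limit, which is finite for every $\lambda$ (Curtiss, 1942). Uniqueness of Laplace transforms gives $h\ge0$. Therefore $h=h_1^2+h_2^2$ for real polynomials $h_1,h_2$ of degree at most $j$. The squares of their coefficients of $y^j$ add up to $c_{2j}$. Since $\int\mathrm{He}_j^2\varphi=j!$, orthogonality gives $1=\int h\varphi\ge j!\,c_{2j}$. □

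We use Lemma 1 in two ways.

**Construction A.** Let $0<p_z<1$. For $r$ given streams, apply the lemma to the indicators $\xi_k=\mathbb 1(Z(X_k)\ge z)$, with $a_k=\xi_k/p_z-1$ and $\bar a_k=1/p_z$. Then $Q$ is the point mass at $(1,\dots,1)$. Given the indicators, draw the $X_k$ independently from the corresponding conditional laws of $f_0$. Draw all other streams independently. This gives a $d$-wise independent vector with marginals $f_0$ for which
$$P(\xi_k=1\text{ for all }r\text{ streams})\ge\max\big\{(1+C\sqrt r/p_z)^{-d},\ c_zr^{-j}\big\},\tag{1}$$
where $c_z>0$ may depend on $z$.

**Construction B.** Following Birnbaum (1961), we split the pair $(f_0,f_1)$ into two-point experiments. Put $a=L-1$, and draw a random set $\omega$ as follows.

- A singleton $\{x\}$ with $a(x)=0$ has weight $f_0(dx)$. Given it, let $X=x$.
- A pair $\{x,y\}$ with $a(x)>0>a(y)$ has weight $\{a(x)-a(y)\}f_0(dx)f_0(dy)/\mathbf E_0a^+$. Given it, let $X=x$ with probability $-a(y)/\{a(x)-a(y)\}$, and $X=y$ otherwise.

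Then $X\sim f_0$ and $\mathbf E[a(X)\mid\omega]=0$. The variable $B=\max_{x\in\omega}|a(x)|$ has all moments, because $\mathbf EB^l\le\mathbf E_0L^{l+1}/\mathbf E_0a^+$.

Given $\pi\in[0,1]^K$, draw $\omega_1,\dots,\omega_K$ independently. Conditionally on them, apply Lemma 1 with $a_k=\pi_ka(X_k)$ and $\bar a_k=\pi_kB_k$. Choose the admissible $P$ of least Euclidean norm. This choice is semialgebraic in the parameters, hence measurable. We obtain laws $P^\pi,Q^\pi$ of $(\omega,X)$ with three properties.

- They satisfy $dP^\pi\ge H^{-1}dQ^\pi$, where $H=H(\pi,\omega)$.
- Under $Q^\pi$, the vector $X$ has density $\prod_k\{(1-\pi_k)f_0+\pi_kf_1\}$.
- Under $P^\pi$, it is $d$-wise independent with marginals $f_0$, and its law is absolutely continuous with respect to $f_0^{\otimes K}$.

The next lemma is a version of the standard change-of-measure argument (Lai, 1998).

**Lemma 2.** *Let $P,Q$ be laws of a block of $t$ observation vectors and auxiliary variables, with $dP\ge e^{-Y}dQ$. Under $P$, suppose that the law of the observations is absolutely continuous with respect to the independent in-control law. Under $Q$, suppose that they are distributed as independent streams changing at the first step, with $\mathcal S$ drawn from a prior $\Pi$. If*
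$$\varrho:=\Pi(|\mathcal S|\ge m)-\frac{D_m(T)}{t+1}-Q(Y>y)>0,$$
*then $\mathbf ET\le te^y/\varrho$ when the data consist of independent blocks with law $P$.*

*Proof.* Consider almost any history that ends at a block boundary without an alarm. By Markov's inequality, a further block with law $Q$ produces an alarm and has $Y\le y$ with probability at least $\varrho$. A block with law $P$ therefore produces an alarm with probability at least $\varrho e^{-y}$. By absolute continuity, the exceptional histories remain null. □

### A.2 Proof of Theorem 1

(a) If $R_n>r$, then at least $r$ streams have $e^{-W_{k,n}}<\alpha r/K$. The number of such streams is a sum of $2j$-wise independent indicators, with mean at most $\alpha r$. Its $2j$th central moment is that of a binomial variable, hence at most $Cr^j$. So $P(R_n>r)\le Cr^{-j}$, and summing over $r<K$ bounds $\mathbf E_PR_n$.

An alarm at time $n$ requires either $\max_kW_{k,n}>(j+1)\log K$ or $R_n\ge b/\{(j+1)\log K\}$. This has probability at most $K^{-j}+C(\log K/b)^j\le u$, where $u=C(\log K/b)^j$. Hence $\mathbf E_PT_\alpha(b)\ge\sum_{n\ge0}(1-nu)^+\ge1/(2u)$.

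(b) Put $n_0=\lceil2(\log K)/I\rceil$. Let $S_i$ be the random walk with increments $Z$. For $0\le x\le\log K$, let $\tau$ be its first passage time above $x$. Time reversal and a change of measure give
$$\mathbf P_0(W_{k,n_0}>x)=\mathbf E_1[e^{-S_\tau};\ \tau\le n_0]\ge c_0e^{-x}.$$
The inequality holds because $\mathbf P_1(\tau\le n_0)\to1$ uniformly, and $\mathbf E_1(S_\tau-x)\le\mathbf E_1(Z^+)^2/I$ (Lorden, 1970).

Start from any state and run $n_0$ fully independent steps. Let $C_1$ be a large constant and $i\le\sqrt K$. The number of streams with $e^{-W}\le C_1i/K$ dominates a binomial variable with mean $c_0C_1i$. It is less than $i$ with probability at most $e^{-c_0C_1i/8}$. So, with probability at least $1/2$,
$$p_{(i)}\le C_1i/K\qquad\text{for all }i\le\sqrt K.\tag{2}$$

Fix $z>\log(2C_1/\alpha)$ and write $p=p_z$. Then $0<p\le e^{-z}\le1/2$. Suppose that (2) holds and $r\le\sqrt K$, and that the $r$ top-ranked streams all have $Z\ge z$ at the next step $n$. Then $p_{(i),n}<\alpha i/K$ for all $i\le r$. Hence $R_n>r$, and the monitoring statistic is at least $(r/2)\log K$.

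For the run length, take $r=\lceil2b/\log K\rceil$ and use Construction A at that step. Repeat this block of $n_0+1$ steps indefinitely. The resulting law is in $\mathcal P_d$, and by (1) each block gives an alarm with conditional probability at least $cr^{-j}$. This proves the upper bound on $\mathrm{ARL}_d$.

For $\mathbf E_PR_n$ we need one law that works for every $r$. Label the streams by rank. With $U,U'$ independent and uniform on $[0,1)$, the standard linear construction
$$\xi_i=\mathbb 1\{(U+iU')\bmod1<p\}$$
gives pairwise independent Bernoulli($p$) variables. The event $\{U<p/2,\ U'<p/(2r)\}$ shows that $\xi_1=\dots=\xi_r=1$ with probability at least $p^2/(4r)$.

To reach three-wise independence, put $\rho=p/(1-p)$ and $\xi_i'=(1-\xi_i)\zeta_i$, where the $\zeta_i$ are independent Bernoulli($\rho$) variables. Then $\mathbf E[\xi_i'-p\mid\xi]=-\rho(\xi_i-p)$. So each mixed central moment of $l$ distinct coordinates is multiplied by $(-\rho)^l$. Mix the laws of $\xi$ and $\xi'$ in the ratio $\rho^3:1$. All these moments with $l\le3$ then vanish, so the mixture is three-wise independent.

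Use this mixture for the indicators $\mathbb 1(Z\ge z)$ at step $n>n_0$, after $n-1$ independent steps, and draw the observations as in Construction A. Then $P(R_n>r)\ge c/r$ for all $r\le\sqrt K$. Summing over $r$ completes the proof. □

### A.3 Proof of Theorem 2

*False alarms.* Suppose that $\mathcal E_n\ge0$ has conditional mean one. Then $\mathcal R_n=\sum_{i\le n}\prod_{l=i}^n\mathcal E_l$ is nonnegative and $\mathcal R_n-n$ is a martingale. If $\mathbf ET<\infty$, optional stopping and Fatou's lemma give
$$\mathbf ET\ge\mathbf E\mathcal R_T.\tag{3}$$
Each term of $U_{A,n}^2$ involves at most $2j$ streams. Under $\mathcal P_d$, the conditional mean of $U_{A,n}^2$ is therefore $\chi^{2j}/\binom mj$, and that of $\mathcal E_{A,n}$ is one. Averaging (3) over $A$ gives $\mathbf EN(\gamma)\ge\gamma$.

*Upper bound.* Take $A\subset\mathcal S$. After the change, $U_{A,n}$ has the same conditional mean and variance as under independence, namely $\chi^{2j}$ and at most $C/m$. By Chebyshev's inequality, $\log\mathcal E_{A,n}\ge I_d(m)-Cm^{-1/4}$ with conditional probability at least $1-Cm^{-1/2}$. We always have $\log\mathcal E_{A,n}\ge-\log m$. So the bounded increments $\min\{\log\mathcal E_{A,n},I_d(m)\}$ have conditional mean at least $I_d(m)-Cm^{-1/4}$. Optional stopping gives
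$$\bar D_m(N(\gamma))\le\frac{\log\gamma+\log\binom Km+I_d(m)}{I_d(m)-Cm^{-1/4}} .$$

*Lower bound.* Apply Construction B to $m$ fixed streams with all $\pi_k=1$, and leave the other streams independent. Repeat this independently at each step. The costs $\log H$ are i.i.d., with a mean $J_m$ that does not depend on $K$.

For $\eta\in(0,1)$, put $y=(1-\eta)\log\gamma$ and $t=\lfloor y/(J_m+\eta)\rfloor$. Let $Y$ be the sum of $t$ costs, so that $Q(Y>y)\to0$ as $\gamma\to\infty$. If $D_m(T)\le(1-\eta)t$, Lemma 2 gives $\mathbf ET\le2t\gamma^{1-\eta}/\eta<\gamma$ for large $\gamma$, which violates the constraint. Thus the optimal delay is at least $(1-o(1))\log\gamma/J_m$.

It remains to bound $J_m$ as $m\to\infty$. Almost surely, $\sigma^2/m\to\chi^2$, $V/m\to\mathbf EB^2$ and $M/\sqrt m\to0$. For even $d$, Lemma 1(iii) gives $(\log H-I_d(m))^+\to0$ almost surely. By Lemma 1(i), this variable is at most $C+C\sqrt{V/m}$, so it is uniformly integrable. Hence $J_m\le I_d(m)+o(1)$.

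For odd $d$, Lemma 1(ii) and Jensen's inequality give, for every $l\ge2$,
$$J_m\le j\log m+C+\frac dl\log(1+m\,\mathbf EB^l).$$
Hence $J_m\le I_d(m)+o(\log m)$. □

### A.4 Proof of Theorem 3

Put $\bar H=(1+C\sqrt m/p_z)^d$ and $t=\lfloor z\log\gamma/(3I\log\bar H)\rfloor$. Since $\log\bar H\le C\log(2m/p_z)$, it suffices to show that $D_m(T)>t/2$ for large $\gamma$. Suppose not.

Let a set $\mathcal S$ of $m$ streams change at time one, with all streams independent. Then $T\le t$ with probability at least $1/2$. With probability tending to one as $t\to\infty$, we have for all $n\le t$
$$W_{k,n}\le2tI\quad(k\in\mathcal S),\qquad W_{k,n}\le2\log t\quad(k\notin\mathcal S).$$
This follows from the strong law and from $\mathbf P_0(W_{k,n}\ge x)\le e^{-x}$. The two events intersect. By monotonicity, $\Psi\ge b$ whenever every coordinate is at or above its displayed bound.

Now use Construction A on $\mathcal S$, independently at each step, and consider blocks of $t_1=\lceil2tI/z\rceil$ steps. With probability at least $\bar H^{-t_1}$, all streams in $\mathcal S$ have $Z\ge z$ throughout a block. Independently, with probability $t^{-O(1)}$, all other streams have $Z\ge z$ in its last $\lceil2(\log t)/z\rceil$ steps. Together these events force an alarm. Therefore
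$$\log\gamma\le t_1\log\bar H+O(\log t)\le\tfrac23\log\gamma+O(\log\log\gamma),$$
which is false for large $\gamma$. □

### A.5 Proof of Theorem 4

The sets $A_{n,s,r}$ are $\mathcal F_{n-1}$-measurable. So $\mathcal E_n$ has conditional mean one under $\mathcal P_d$, and (3) gives the false alarm bound. Below, limits are as $K\to\infty$, uniformly in $m$ and $\gamma$. Put $w=(\log K)^{1/4}$.

**Step 1: properties of $\Phi$.** The function $\Phi$ is concave and nondecreasing, with slope at most $\Lambda(1)$. It equals $\log m$ for $s\ge v/I$, because $\Lambda(\theta)\ge\theta I$. For large $K$ we have $w^2\le\frac12\log m$. By concavity, the slope is then at least $\delta I/2$ wherever $\Phi\le w^2$. Also, $F$ is convex and $F(0)=0$.

For integers $t$ and $|u|\le w$, we claim that
$$j\sum_{s=0}^{t-1}(\Phi(s)+u)^+=F(t)+o\big(F(t)+\log\gamma\big).\tag{4}$$
Indeed, $(\Phi(\lfloor s\rfloor)+u)^+$ and $\Phi(s)^+$ differ by at most $2w$, and both vanish when $\Phi(s)<-w$. The part of $[0,t]$ where $\Phi\ge-w$ has length at most $Cw^2+F(t)/w^2$. The error in (4) is therefore at most $Cw^3+CF(t)/w$.

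**Step 2: lower bound.** Put $t=\lceil(1-\eta)t^*\rceil-1$. The case $t=0$ is trivial. Convexity gives $F(t)\le(1-\eta)\log\gamma$. Also $t\le v/I+\log\gamma/\log m\le C\log\gamma$.

Let $\Pi$ place each stream in $\mathcal S$ independently with probability $\epsilon=\min(1,2m/K)$. Then $\Pi(|\mathcal S|\ge m)\ge1-2/m$. Let $S_{k,s}$ be the log-likelihood ratio of the first $s$ observations of stream $k$ in a block. The posterior probability that this stream is affected is
$$\pi_{k,s}=\frac{\epsilon e^{S_{k,s}}}{1-\epsilon+\epsilon e^{S_{k,s}}}.$$

At step $s+1$ of the block, apply Construction B with $\pi=(\pi_{k,s})_k$, and call the resulting quantities $H_s,V_s,M_s$. Composing the kernels gives block laws $P,Q$ as in Lemma 2, with $Y=\sum_{s<t}\log H_s$. Independent blocks with law $P$ define a law in $\mathcal P_d$.

Since $\pi_{k,s}$ is a posterior probability, $\mathbf E_Q\pi_{k,s}^2=\epsilon\,\mathbf E_1\pi_{k,s}$. If $m\le K/4$, then $\pi_{k,s}\le4e^{\theta(S_{k,s}-v)}$ for every $\theta\in[0,1]$, so $\mathbf E_1\pi_{k,s}\le4e^{\Phi(s)}/m$. If $m>K/4$, this bound is trivial, because $e^{\Phi(s)}\ge m^2/K$. In either case,
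$$\mathbf E_Q\sum_k\pi_{k,s}^2\le8e^{\Phi(s)},\qquad\mathbf E_QV_s\le Ce^{\Phi(s)}.\tag{5}$$

If $\Phi(s)\le0$, Lemma 1(i) gives $\mathbf E_Q\log H_s\le Ce^{\Phi(s)/2}$. By the slope bound in Step 1, these terms sum to at most $C$.

If $\Phi(s)>0$, Lemma 1(i) or (ii) gives $\log H_s\le j\Phi(s)+Y_s$, where
$$Y_s=2j\log\big(1+C\sqrt{V_se^{-\Phi(s)}}\big)+\log2+d\log M_s\ge0 .$$
For $l\ge2$ we have $M_s^l\le1+\sum_k\pi_{k,s}^2B_k^l$. So (5) and Jensen's inequality give $\mathbf E_QY_s\le C_l+d\,\Phi(s)/l$. By (4) with $u=w$, there are at most $(\log\gamma)/w$ such values of $s<t$.

Combining these bounds with (4), we obtain
$$Y\le(1-\eta+o(1))\log\gamma+Y',\qquad Y'\ge0,\qquad\mathbf E_QY'\le(d/l+o(1))\log\gamma .$$
Since $l$ is arbitrary, $Q(Y>(1-\eta/2)\log\gamma)\to0$. If $D_m(T)\le(1-\eta)(t+1)$, Lemma 2 gives $\mathrm{ARL}_d(T)\le2t\gamma^{1-\eta/2}/\eta<\gamma$. This proves the lower bound.

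**Step 3: evidence from one observation.** Since $t^*$ is nonincreasing in $m$, we may assume that $|\mathcal S|=m$. Fix a law in $\mathcal P_d(\mathcal S,\nu)$ and a time $\nu'\ge\nu$, and condition on $\mathcal F_{\nu'-1}$. We claim that, uniformly over integers $s\ge0$ with $\Phi(s)\ge w$,
$$P\big(\log\mathcal E_{\nu'+s}<j(\Phi(s)-w)\big)\to0.\tag{6}$$

Put $n=\nu'+s$ and $s'=\min(s,\bar s)$, so that $\Phi(s')=\Phi(s)$. Let $\theta$ attain the minimum in $\Phi(s')$, and put $x=s'\Lambda'(\theta)$. If $x>v$ then $\theta=0$, and if $x<v$ then $\theta=1$. In every case,
$$\theta x+(v-x)^+=\theta v.\tag{7}$$

Let $p_1=\mathbf P_1(S_{s'}\ge x)$. Then
$$p_1\ge c(\log K)^{-1/2}e^{s'\Lambda(\theta)-\theta x}.\tag{8}$$
To see this, tilt the increments by $e^{\theta Z}$, which gives $S_{s'}$ mean $x$. For $\theta\in[0,1]$, the tilted increments have variance bounded away from zero and bounded third absolute moment. By the Berry–Esseen theorem, there is a constant $h$ such that $[x,x+h]$ has tilted probability at least $1/\sqrt{s'}$ whenever $s'\ge h^2$. Undoing the tilt gives (8). If $s'<h^2$, then $p_1\ge\mathbf P_1(Z\ge\Lambda'(1))^{s'}\ge c$, while $s'\Lambda(\theta)\le\theta x$ by convexity.

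Call a stream *high* if $\sum_{i=n-s'}^{n-1}Z_{k,i}\ge x$. The mean number of high affected streams is $\lambda=mp_1$. An unaffected stream is high with probability at most $e^{-x}p_1$. So the mean number of all high streams is at most $\lambda'=2\lambda e^{(v-x)^+}$. By (7) and (8),
$$\lambda\ge\lambda^2/\lambda'\ge c\,e^{\Phi(s)}/\sqrt{\log K}\ge\log^2K .$$

Apply Chebyshev's inequality, using pairwise independence, and Markov's inequality. With probability tending to one, at least $\lambda/2$ affected streams are high, and at most $\lambda'\log K$ streams are high. On this event, let $r$ be the smallest allowed size that is at least the number of high streams. Then $r\le2\lambda'\log K$, and $A_{n,s',r}$ contains every high stream.

Given $\mathcal F_{n-1}$, the sum of $g(X_{k,n})$ over this set has mean at least $\lambda\,\mathbf E_1g/2$ and variance at most $Cr$. It therefore exceeds $\lambda\,\mathbf E_1g/4$, except with probability at most $Cr/\lambda^2\le C/\log K$. We have $\kappa_r\le Cr^j$, and the average defining $\mathcal E_n$ has at most $C\log^2K$ terms. Thus, with probability tending to one,
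$$\mathcal E_n\ge\frac{c}{\log^2K}\Big(\frac{\lambda^2}{\lambda'\log K}\Big)^j\ge e^{j(\Phi(s)-w)} .$$
This proves (6).

**Step 4: upper bound.** Now put $t=\lceil(1+\eta)t^*\rceil$, so that $F(t)\ge(1+\eta)\log\gamma$. The integers $s<t$ with $\Phi(s)\ge w$ are consecutive. Call such an $s$ *bad* if the event in (6) occurs. Since $\log\mathcal E_n\ge-\log2$, the sum of $\log\mathcal E_{\nu'+s}$ over these integers is at least
$$j\sum_{s<t}(\Phi(s)-w)^+-j\sum_{s\text{ bad}}\Phi(s).$$
By (4) and (6), the first term is $(1-o(1))F(t)$ and the second has mean $o(F(t))$. For large $K$, the sum therefore exceeds $\log\gamma$ with probability at least $1/(1+\eta)$, whatever the history before $\nu'$. In that case $\widehat T(\gamma)<\nu'+t$. Applying this with $\nu'=\nu,\nu+t,\nu+2t,\dots$ gives $\bar D_m(\widehat T(\gamma))\le(1+\eta)t$. □
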